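# Competing with Every Safe Clairvoyant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret-optimal controllers for constrained systems are designed against a linear benchmark: the unconstrained clairvoyant policy, or one safe clairvoyant policy chosen in advance. We measure regret against the cheapest safe input sequence in hindsight, which dominates every safe clairvoyant policy but is nonlinear in the disturbance. We consider finite-horizon linear time-varying systems with quadratic costs and $M$ symmetric linear constraints, and evaluate regret over a box or a ball of disturbances. One semidefinite program returns a safe linear controller whose regret is within a factor $O(\sqrt{\log 2M})$ of the least attainable by safe linear controllers. If costs and constraints act stage by stage, the factor is also $O(\sqrt{n+m})$ for $n$ states and $m$ inputs, whatever the horizon. Both orders are tight for the value of the program. When dimensions are unbounded, approximating the minimal regret within any constant factor is NP-hard. The designs of Martin et al. (2022) can lose a factor proportional to the horizon, already with four states.

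## 1. Introduction

Classical $\mathcal H_2$ and $\mathcal H_\infty$ controllers are optimal for a postulated class of disturbances. Regret-optimal control instead compares, on each disturbance, the cost of the controller with that of a clairvoyant policy that knows the future. Without constraints, the best clairvoyant policy is linear, and regret can be minimized exactly (Goel and Hassibi, 2020; Sabag et al., 2021).

Martin et al. (2022) and Didier et al. (2022) added hard safety constraints to this framework by optimizing over linear closed-loop responses. Later work treats weighted regret, partial observations and receding horizons (Didier and Zeilinger, 2023; Zhou and Tzoumas, 2022; Martin et al., 2023b). For disturbances in stagewise ellipsoids, Didier et al. (2022) approximate the minimal regret against the unconstrained clairvoyant within a factor $\pi/2$.

An unconstrained benchmark may use inputs that no admissible controller could apply. Martin et al. (2022) therefore also propose competing against a safe linear clairvoyant policy. They observe that none of these policies need be best on all disturbances, and they select one by an $\mathcal H_2$ or $\mathcal H_\infty$ criterion. Martin et al. (2023a) imitate such a policy. This selection raises a question: can one compete efficiently against *all* safe clairvoyant policies at once?

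The resulting benchmark is the value of a constrained quadratic program, and regret becomes the maximum of an indefinite quadratic form. Semidefinite relaxation bounds such maxima within a factor logarithmic in the number of constraints (Nemirovski et al., 1999), with refinements for bilinear forms (Juditsky et al., 2021). These guarantees deteriorate with the horizon. For general indefinite forms the logarithmic loss is real even on a cube, that is, under input bounds alone (Alon et al., 2006). We know of no approximation guarantee specific to regret against the constrained optimum.

In this paper, we show that adding one multiplier per constraint to the program of Martin et al. (2022) suffices, provided the constraints are symmetric and regret is evaluated over a box or a ball. For stagewise costs and constraints, the resulting controller is within a factor $O(\sqrt{n+m})$ of the best safe linear controller, independently of the horizon, the number of constraints and the system matrices. The proof has two parts. Safety and linearity of the controller reduce the indefinite problem to a penalized bilinear one. We then round its relaxation by truncating a Gaussian trajectory while preserving the dynamics and controlling the cost. Examples show that the analysis is tight and that the linear benchmarks above cannot offer such a guarantee.

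## 2. Problem Statement and Preliminaries

We consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t,w_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

over a horizon $T$. We write $z_t=(x_t,u_t)$, $\mathbf z=(z_0,\dots,z_{T-1})$ and $\mathbf w=(x_0,w_0,\dots,w_{T-2})$. Then (1) reads $\mathcal D\mathbf z=\mathbf w$ for a surjective matrix $\mathcal D$. Its kernel $\mathcal V$ is the space of undisturbed trajectories that start at the origin.

The cost is

$$\|\mathbf z\|_{\mathcal C}^2=\mathbf z^\top\mathcal C\mathbf z=\mathbf x^\top\mathcal Q\mathbf x+\mathbf u^\top\mathcal R\mathbf u,\qquad \mathcal Q\succeq0,\quad\mathcal R\succ0 .$$

In particular, $\mathcal C$ is positive definite on $\mathcal V$. A trajectory is *safe* if $\|\mathcal H\mathbf z\|_\infty\le1$, where $\mathcal H$ has rows $\mathcal H_1,\dots,\mathcal H_M$ and $M\ge1$. We call the problem *stagewise* if $\mathcal Q$ and $\mathcal R$ are block diagonal in time and each $\mathcal H_i$ involves a single $z_t$. Throughout, $|\cdot|$ is a Euclidean norm and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$.

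### 2.1. System Level Synthesis

Causal linear policies $\mathbf u=\mathbf K\mathbf x$ correspond to closed-loop responses $\mathbf z=\Phi\mathbf w$ satisfying

$$\mathcal D\Phi=I,\qquad \Phi\text{ block lower triangular in time}, \tag{2}$$

through $\mathbf K=\Phi_u\Phi_x^{-1}$ (Wang et al., 2019). Let $\mathbb W=\{\mathbf w:\mathcal H_w\mathbf w\le\mathbf h_w\}$ be a compact polytope. We call $\Phi$ *safe* if $\Phi\mathbf w$ is safe for all $\mathbf w\in\mathbb W$. By linear programming duality (Martin et al., 2022, Theorem 3), this holds if and only if some entrywise nonnegative matrix $\mathbf Z$ satisfies

$$\mathbf Z^\top\mathbf h_w\le\mathbf 1,\qquad \begin{bmatrix}\mathcal H\\-\mathcal H\end{bmatrix}\Phi=\mathbf Z^\top\mathcal H_w. \tag{3}$$

### 2.2. Regret Against the Best Safe Trajectory

For $\rho>0$, we evaluate regret over

$$\mathbb D=\{\mathbf w:\|\mathbf w\|_\infty\le1,\ |\mathbf w|\le\rho\}.$$

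This set is a ball for $\rho\le1$ and the unit box for $\rho\ge\sqrt{nT}$.

**Assumption 1.** We have $\mathbb D\subseteq\mathbb W$, and some $\Phi$ satisfying (2) is safe.

The experiments of Martin et al. (2022) are stagewise and fit this setting, with $\rho=1$ and $\mathbb W$ the unit box. For safe $\Phi$, we define

$$\operatorname{regret}(\Phi)=\max_{\mathbf w\in\mathbb D}\Big(\|\Phi\mathbf w\|_{\mathcal C}^2-\min\big\{\|\mathbf z\|_{\mathcal C}^2:\ \mathcal D\mathbf z=\mathbf w,\ \|\mathcal H\mathbf z\|_\infty\le1\big\}\Big). \tag{4}$$

This is the largest regret of $\Phi$ against any safe clairvoyant policy, linear or not. Let $\operatorname{regret}^\star$ be the infimum of (4) over safe $\Phi$ satisfying (2). As in the works above, the controller is linear. The benchmark is unrestricted.

## 3. Proposed Methodology

We first bound (4) by a convex function of $\Phi$. We then prove a truncation lemma, and use it to show that the bound is accurate.

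### 3.1. A Certificate for the Regret

Let $\gamma(\Phi)$ be the infimum of $\mathbf 1^\top\lambda+\mathbf 1^\top\mu+\rho^2\nu$ over all $\lambda\in\mathbb R_+^M$, $\mu\in\mathbb R_+^{nT}$ and $\nu\ge0$ such that

$$\begin{bmatrix}I&\mathcal C^{1/2}\Phi\mathcal D\\ \mathcal D^\top\Phi^\top\mathcal C^{1/2}&\ \mathcal C+\mathcal H^\top\operatorname{diag}(\lambda)\mathcal H+\mathcal D^\top(\operatorname{diag}(\mu)+\nu I)\mathcal D\end{bmatrix}\succeq0. \tag{5}$$

This is the standard S-procedure, with the hindsight decision treated as part of the uncertainty. The latter device is also used in robust linear programming (Poursoltani and Delage, 2022).

**Lemma 1.** *For every safe $\Phi$,*

$$\operatorname{regret}(\Phi)\le\gamma(\Phi)=\sup\ \mathbb E\big[\|\Phi\mathbf w\|_{\mathcal C}^2-\|\mathbf z\|_{\mathcal C}^2\big]. \tag{6}$$

*The supremum is over square-integrable random $\mathbf z$, with $\mathbf w=\mathcal D\mathbf z$, such that $\mathbb E(\mathcal H_i\mathbf z)^2\le1$ for all $i$, $\mathbb E\mathbf w_j^2\le1$ for all coordinates $j$, and $\mathbb E|\mathbf w|^2\le\rho^2$.*

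**Proof.** By the Schur complement, (5) says that for all $\mathbf z$ and $\mathbf w=\mathcal D\mathbf z$,

$$\|\Phi\mathbf w\|_{\mathcal C}^2-\|\mathbf z\|_{\mathcal C}^2\le\sum_i\lambda_i(\mathcal H_i\mathbf z)^2+\sum_j\mu_j\mathbf w_j^2+\nu|\mathbf w|^2 .$$

This gives the inequality. The supremum in (6) is a semidefinite program in $\mathbb E[\mathbf z\mathbf z^\top]$, and its dual defines $\gamma(\Phi)$. It is bounded above, and a small multiple of the identity is strictly feasible, so there is no duality gap. ∎

With $\lambda=\mu=0$, condition (5) is the regret constraint of Martin et al. (2022) for the unconstrained benchmark. The multipliers $\lambda$ charge the clairvoyant for its use of each constraint, at prices that are the same for all disturbances.

### 3.2. Truncating Gaussian Trajectories

Over a long horizon, a Gaussian trajectory is typically large at some time. Scaling the whole trajectory down loses a factor that grows with $T$, and clipping it stage by stage violates the dynamics. The next lemma avoids both problems.

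**Lemma 2.** *Let $g=(g_0,\dots,g_{T-1})$ be a centered Gaussian vector in $\mathcal V$, and let $\tau=1536\sqrt{n+m}$. There is a random $b\in\mathcal V$ such that, for every $k$ and every linear functional $\ell$ on $\mathbb R^{n+m}$,*

$$|\ell(b_k)|\le\tau\,\|\ell(g_k)\|_{L^2}\ \text{ almost surely},\qquad \|\ell(b_k-g_k)\|_{L^2}\le\tfrac14\|\ell(g_k)\|_{L^2}.$$

The idea is to split time into intervals that are just long enough to steer a state mismatch away. Inside such an interval, some state component is nearly conserved. We set this component aside and recurse, which can happen at most $n$ times.

**Proof.** Let $S_k$ be the support of $g_k$, and $X_k$ the support of its state component $x_k$. Equip these subspaces with the inner products that make $g_k$ and $x_k$ standard Gaussian. All norms and adjoints in this proof refer to these inner products. It suffices to find a trajectory with $b_k\in S_k$,

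$$|b_k|\le\tau,\qquad \|b_k-g_k\|_{L^2}\le\tfrac14. \tag{7}$$

Define $L_k:S_k\to X_k$ by $L_k(x,u)=x$, and $N_k:S_k\to X_{k+1}$ by $N_k(x,u)=A_kx+B_ku$. Both maps send a standard Gaussian to a standard Gaussian. Hence they are contractions, and their adjoints are isometries.

A *segment* on $[s,t)$ is a sequence $v_k\in S_k$, $s\le k<t$, with $N_kv_k=L_{k+1}v_{k+1}$ for $s\le k<t-1$. Its initial state is $L_sv_s$ and, if $t<T$, its final state is $N_{t-1}v_{t-1}$. Every $\xi\in X_s$ has a *free extension*, defined by $\xi_s=\xi$, $v_k=L_k^*\xi_k$ and $\xi_{k+1}=N_kv_k$. All its entries and states have norm at most $|\xi|$.

Consider $j$-dimensional subspaces $P_k\subseteq X_k$, $s\le k<t$, with orthogonal projections $\pi_k$. Put

$$\Pi_k=L_k^*\pi_kL_k,\qquad \Pi_k^+=N_k^*\pi_{k+1}N_k,\qquad \varphi_k=\|\Pi_k-\Pi_k^+\| .$$

The first two operators are orthogonal projections on $S_k$. We call $(P_k)$ a *frame of rank $j$* on $[s,t)$ if $\sum_{k=s}^{t-2}\varphi_k\le1$. The state components in a frame can grow only slowly, because

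$$|\pi_{k+1}N_kv|\le|\pi_kL_kv|+\varphi_k|v|\qquad(v\in S_k). \tag{8}$$

Let $\tau_0=\tau/128$, $e_k=(|g_k|-\tau_0)_+$, $\delta_0=\max_k\|e_k\|_{L^2}$ and $C=10^5$.

*Claim.* For every frame of rank $j$ on $[s,t)$, there is a random segment $f$ on $[s,t)$ with $\pi_sL_sf_s=\pi_sx_s$ and

$$\max_k\|f_k-g_k\|_{L^2}\le C^{n+1-j}\delta_0,\qquad \big\|(\max_k|f_k|-\tau)_+\big\|_{L^2}\le C^{n+1-j}\delta_0. \tag{9}$$

We prove the claim by downward induction on $j\le n$. Write $\delta=C^{n-j}\delta_0$.

*Step 1: partition into blocks.* For $a'<t$, call $[a,a')$ *absorbing* if every $\xi\in X_a$ with $\pi_a\xi=0$ is the initial state of a segment $v$ on $[a,a')$ such that

$$\max_k|v_k|\le8|\xi|,\qquad |N_{a'-1}v_{a'-1}|\le8|\xi|\sum_{k=a}^{a'-1}\varphi_k. \tag{10}$$

Intervals ending at $t$ are absorbing by convention. Partition $[s,t)$ from left to right into shortest absorbing intervals, called blocks. We show that every block $[a,d+1)$ with $d>a$ carries a frame of rank $j+1$ containing the given one.

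The interval $[a,d)$ is not absorbing, so (10) cannot be met for some $\xi\ne0$. Its free extension shows that $\sum_{k=a}^{d-1}\varphi_k<1/8$. By (8), no segment from $\xi$ that is bounded by $8|\xi|$ has its final state in $P_d$. Thus the compact convex set of tuples

$$\Big(L_av_a,\ (L_kv_k-N_{k-1}v_{k-1})_{a<k<d},\ -(I-\pi_d)N_{d-1}v_{d-1}\Big),\qquad |v_k|\le8|\xi|,$$

does not contain $(\xi,0,\dots,0)$. Separation gives vectors $p_k\in X_k$, $a\le k\le d$, with $p_d\perp P_d$ and

$$8|\xi|\sum_{k=a}^{d-1}|L_k^*p_k-N_k^*p_{k+1}|<\langle p_a,\xi\rangle .$$

Normalize so that $|p_a|=1$. The sum is then at most $1/8$, so $7/8\le|p_k|\le9/8$ for all $k$.

Let $q_k=(I-\pi_k)p_k$ and $\zeta_k=|L_k^*q_k-N_k^*q_{k+1}|$. The identity

$$L_k^*q_k-N_k^*q_{k+1}=(I-\Pi_k)(L_k^*p_k-N_k^*p_{k+1})+(\Pi_k^+-\Pi_k)N_k^*p_{k+1}$$

gives $\sum_k\zeta_k\le1/8+9/64=17/64$. Since $q_d=p_d$, every $q_k$ has norm at least $7/8-17/64>1/2$.

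The projections onto the lines through $L_k^*q_k$ and $N_k^*q_{k+1}$ therefore differ in norm by at most $2\zeta_k$. As $\sum_k(\varphi_k+2\zeta_k)\le1/8+17/32<1$, the subspaces $P_k\oplus\mathbb Rq_k$ form a frame of rank $j+1$.

If $j=n$, no such frame exists, so all blocks are single stages. On a single stage we use $g$ itself, and on longer blocks we use the induction hypothesis. Each block $I_i=[a_i,a_{i+1})$ thus carries a segment $f^i$ satisfying (9) with bound $\delta$. Its initial state has the same projection on $P_{a_i}$ as $x_{a_i}$.

*Step 2: an exceptional event.* Let $Y=|g_s|+\sum_k\varphi_k|g_k|$. By (8), $|\pi_kx_k|\le Y$ on $[s,t)$. On the event $Y>\tau/32=4\tau_0$, take $f$ to be the free extension of $\pi_sx_s$.

On this event, $\bar Y=e_s+\sum_k\varphi_ke_k$ satisfies $\bar Y\ge Y-2\tau_0>2\tau_0$. Both $|f_k-g_k|$ and $\max_l|f_l|$ are then at most

$$Y+|g_k|\le\tfrac52\bar Y+e_k .$$

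The event therefore contributes at most $6\delta_0$ to the norms in (9). In Steps 3 and 4 we work on the event $Y\le\tau/32$.

*Step 3: making room for corrections.* Let $V_i=(\max_k|f^i_k|-\tau)_+$. Let the jump $J_i$ be the final state of $f^{i-1}$ minus the initial state of $f^i$, with $J_1=0$. Since $g$ has no jumps, $\|V_i+|J_i|\|_{L^2}\le3\delta$. Define

$$\theta_i=\min\Big\{1,\ \frac{64}{\tau}\max_l\Big(\frac{65}{64}\Big)^{-|i-l|}(V_l+|J_l|)\Big\}.$$

These weights have three properties:

- $|\theta_i-\theta_{i-1}|\le\theta_i/64$;
- $V_i+|J_i|\le\theta_i\tau/64$ whenever $\theta_i<1$;
- $\|\theta_i\tau\|_{L^2}\le64\cdot129\cdot3\,\delta=24768\,\delta$, by bounding the maximum by a sum.

Let $c^i$ be the free extension of $\pi_{a_i}x_{a_i}$ over $I_i$, which is bounded by $\tau/32$. The segment $h^i=(1-\theta_i)f^i+\theta_ic^i$ has the same initial projection as $f^i$, and

$$|h^i_k|\le\tau-\tfrac{61}{64}\theta_i\tau. \tag{11}$$

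Let $J'_i$ denote the jumps between the segments $h^i$, with $J_1'=0$. The terms of $J'_i$ that involve $f$ equal $(1-\max\{\theta_{i-1},\theta_i\})J_i$, plus or minus $|\theta_i-\theta_{i-1}|$ times an endpoint state of the segment with the smaller weight. If the two weights differ, the smaller is below one, so that state has norm at most $2\tau$. Hence

$$|J_i'|\le\theta_i\tau\Big(\frac1{64}+\frac2{64}+\frac{129}{64}\cdot\frac1{32}\Big)\le\frac{\theta_i\tau}9 . \tag{12}$$

*Step 4: removing the jumps.* On $I_i$, let $y^i$ be a segment as in (10) with initial state $(I-\pi_{a_i})J_i'$. Taking the one of least Euclidean norm makes the choice measurable. On the last block, use the free extension. By (11) and (12), $|h^i_k+y^i_k|\le\tau$.

The jump that remains at $a_{i+1}$ is $\pi_{a_{i+1}}J'_{i+1}$ plus the final state of $y^i$. The first term is the projected final state of $h^i-g$ on $I_i$, a segment whose projected initial state is zero. By (8), (10) and (12), the remaining jump has norm at most $\sum_{k\in I_i}\varphi_kD_k$, where

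$$D_k=|h^i_k-g_k|+\theta_i\tau\le|f^i_k-g_k|+e_k+2\theta_i\tau .$$

Add the free extension of each remaining jump, from its location up to time $t$. This produces a single segment $f$ on $[s,t)$ with the required initial projection. With $U=\sum_k\varphi_kD_k$, it satisfies

$$|f_k|\le\tau+U,\qquad |f_k-g_k|\le D_k+U .$$

On the event considered, both $D_k$ and $U$ have $L^2$ norm at most $49538\,\delta$. Adding the contribution of Step 2 gives at most $99082\,\delta\le C\delta$, which proves the claim.

*Step 5: conclusion.* Apply the claim to the zero frame on $[0,T)$. Let $V=(\max_k|f_k|-\tau)_+$ and $b=\tau f/(\tau+V)$. Then $b\in\mathcal V$, $|b_k|\le\tau$, and $\|b_k-g_k\|_{L^2}\le2C^{n+1}\delta_0$.

Gaussian concentration gives $\mathbb P(|g_k|>\sqrt{n+m}+r)\le e^{-r^2/2}$. Since $\tau_0\ge\sqrt{n+m}+11\sqrt n$, integration yields $\delta_0\le\sqrt2\,e^{-121n/4}$. This implies (7) for every $n\ge1$. ∎

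The error grows exponentially with the depth of the recursion, but the threshold $\tau$ stays fixed. A Gaussian tail at a level of order $\sqrt n$ compensates for this growth.

### 3.3. The Safe Controller and Its Guarantee

We now state our main result.

**Theorem 3.** *Let Assumption 1 hold. The semidefinite program*

$$\gamma^\star=\min_{\Phi,\ \mathbf Z,\lambda,\mu,\nu\ge0}\ \mathbf 1^\top\lambda+\mathbf 1^\top\mu+\rho^2\nu\qquad\text{subject to (2), (3), (5)} \tag{13}$$

*has a solution, where the sign constraints apply entrywise to $\mathbf Z,\lambda,\mu,\nu$. Every optimal $\Phi^\circ$ is causal and safe, and*

$$\operatorname{regret}^\star\le\operatorname{regret}(\Phi^\circ)\le\gamma^\star\le32\,\tau\operatorname{regret}^\star$$

*with $\tau=\sqrt{2\ln(1536M)}$. If the problem is stagewise, this also holds with $\tau=1536\sqrt{n+m}$.*

**Proof.** The program is feasible, since (5) holds for any fixed $\Phi$ when $\nu$ is large. On a sublevel set the multipliers are bounded. Then (5) bounds $\Phi_u$, and (2) bounds $\Phi$. The safe responses form a closed set, so the minimum is attained. By Lemma 1, it remains to prove

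$$\gamma(\Phi)\le32\,\tau\operatorname{regret}(\Phi)\qquad\text{for every safe }\Phi\text{ with }\mathcal D\Phi=I. \tag{14}$$

*Truncation.* Let $g\in\mathcal V$ be a centered Gaussian vector with $\|\mathcal H_ig\|_{L^2}\le2$ for all $i$. For either value of $\tau$, there is a random $b\in\mathcal V$ such that

$$\|\mathcal Hb\|_\infty\le2\tau,\qquad \|\mathcal H_i(g-b)\|_{L^2}\le\tfrac12,\qquad \mathbb E\|g-b\|_{\mathcal C}^2\le\tfrac1{16}\mathbb E\|g\|_{\mathcal C}^2. \tag{15}$$

In the stagewise case, apply Lemma 2 to the rows of $\mathcal H$ and of $\mathcal C^{1/2}$. In general, let $b=g$ if $\|\mathcal Hg\|_\infty\le2\tau$, and $b=0$ otherwise. The latter event has probability at most $2Me^{-\tau^2/2}=1/768$. By Cauchy–Schwarz, every linear functional $\ell$ satisfies

$$\mathbb E\,\ell(g-b)^2\le\sqrt{3/768}\ \mathbb E\,\ell(g)^2=\tfrac1{16}\mathbb E\,\ell(g)^2,$$

which gives (15).

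*Reduction to a bilinear form.* Fix a random $\mathbf z$ that is feasible in (6) and has objective value $\beta>0$. If there is none, (14) holds because the regret is nonnegative. Put $v=\mathbf z-\Phi\mathbf w\in\mathcal V$ and $G=-\Phi^\top\mathcal C$. Then

$$\|\Phi\mathbf w\|_{\mathcal C}^2-\|\Phi\mathbf w+v\|_{\mathcal C}^2=2\mathbf w^\top Gv-\|v\|_{\mathcal C}^2. \tag{16}$$

Let $s_j=\|\mathbf w_j\|_{L^2}$. Every vector $(\pm s_j)_j$ lies in $\mathbb D\subseteq\mathbb W$, so safety of $\Phi$ gives

$$\|\mathcal H_i\Phi\mathbf w\|_{L^2}\le\sum_j|(\mathcal H\Phi)_{ij}|\,s_j\le1 .$$

Hence $\|\mathcal H_iv\|_{L^2}\le2$.

Let $\kappa=\mathbb E\|v\|_{\mathcal C}^2$. For random $y\in\mathcal V$, define $\mathcal N(y)=\sum_js_j\|(Gy)_j\|_{L^2}$ and

$$\alpha=\max\big\{\mathcal N(y):\ \|\mathcal H_iy\|_{L^2}\le2\ \text{ for all }i,\ \ \mathbb E\|y\|_{\mathcal C}^2\le\kappa\big\}.$$

This problem depends only on the second-moment matrix of $y$, which ranges over a compact set. The maximum is therefore attained by a centered Gaussian $g$. Since $v$ is feasible, (16) gives $\beta\le2\alpha-\kappa$. In particular, $\beta\le2\alpha$ and $\kappa\le2\alpha$.

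*Rounding.* Take $b$ as in (15). The vector $4(g-b)$ is feasible in the definition of $\alpha$, so $\mathcal N(g-b)\le\alpha/4$. This way of absorbing a truncation error is classical in proofs of Grothendieck's inequality; see Alon and Naor (2006). It follows that

$$\mathbb E\sum_js_j|(Gb)_j|\ge\Big(\sqrt{\tfrac2\pi}-\tfrac14\Big)\alpha\ge\frac\alpha2,\qquad \mathbb E\|b\|_{\mathcal C}^2\le\frac{25}{16}\kappa\le\frac{25}8\alpha .$$

Set $\hat{\mathbf w}_j=\frac12s_j\operatorname{sign}(Gb)_j$ and $\hat v=b/(4\tau)$. Since $2\hat{\mathbf w}\in\mathbb D$, linearity and safety give $\|\mathcal H\Phi\hat{\mathbf w}\|_\infty\le1/2$. We also have $\|\mathcal H\hat v\|_\infty\le1/2$. Thus $\Phi\hat{\mathbf w}+\hat v$ is a safe trajectory for the disturbance $\hat{\mathbf w}\in\mathbb D$. By (16), and because $\tau\ge25/8$,

$$\operatorname{regret}(\Phi)\ge\mathbb E\big[2\hat{\mathbf w}^\top G\hat v-\|\hat v\|_{\mathcal C}^2\big]\ge\frac{\alpha}{8\tau}-\frac{25\alpha}{128\tau^2}\ge\frac\alpha{16\tau}\ge\frac\beta{32\tau}.$$

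Taking the supremum over $\mathbf z$ proves (14). ∎

We have not optimized the constants. The one in the stagewise bound is large, and at moderate horizons the logarithmic bounds are numerically smaller. The purpose of the stagewise bound is to show that the horizon plays no role. On any given instance, $\gamma^\star$ itself certifies the regret of $\Phi^\circ$.

Inequality (14) holds for each safe response separately. The guarantee therefore survives additional convex restrictions on $\Phi$, such as sparsity, relative to the best safe response obeying those restrictions.

## 4. Examples and Lower Bounds

In all examples, $\mathbb W$ is the unit box, $\mathbb D$ is the unit ball, and the problem is stagewise.

### 4.1. Comparison with Linear Benchmarks

The designs of Martin et al. (2022, Theorem 3 and Corollary 4) minimize $\lambda_{\max}(\Phi^\top\mathcal C\Phi-\Psi^\top\mathcal C\Psi)$ over safe causal $\Phi$. The benchmark $\Psi$ is the unconstrained clairvoyant response, a safe $\mathcal H_2$-optimal one, or a safe $\mathcal H_\infty$-optimal one. We use the identity covariance in the $\mathcal H_2$ case.

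**Proposition 4.** *For every $T\ge2$, there is a problem with $n=4$, $m=2$ and input bounds only, on which every solution of each of these three designs has regret (4) at least $\frac{T-1}5\operatorname{regret}^\star$.*

**Proof.** We may place invertible gains on the disturbances and the initial condition, since rescaling the state at each time restores the form (1). Let $x_t=(c_t,p_t,y_t,y_t')$, let the inputs be $(u_t,u_t')$, and set

$$x_{t+1}=(c_t,\ 0,\ u_t-c_t-p_t,\ u'_t-p_t)+\operatorname{diag}(\varepsilon,1,\varepsilon,\varepsilon)\,w_t .$$

The initial state is $\operatorname{diag}(1,1,\varepsilon,\varepsilon)$ times the first block of $\mathbf w$. The stage cost is $y_t^2+Ty_t'^2+\varepsilon(u_t^2+u_t'^2)$, and the constraints are $|u_t|\le1$ and $|u_t'|\le\varepsilon$.

A linear policy, causal or not, is safe exactly when the rows mapping $\mathbf w$ to $u_t$ and to $u'_t/\varepsilon$ have $\ell_1$ norm at most one. These rows range over a fixed compact set, and the cost is jointly continuous in them and in $\varepsilon\ge0$. At $\varepsilon=0$, the cost is

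$$\sum_{t<T-1}(u_t-c_0-p_t)^2+T\sum_{t<T-1}p_t^2, \tag{17}$$

where $c_0$ and the $p_t$ are distinct coordinates of $\mathbf w$. The unconstrained clairvoyant cost tends to zero. Consequently, as $\varepsilon\to0$, limit points of optimal benchmarks and controllers are optimal for (17). Only the inputs with $t<T-1$ matter.

The policy $u_t=p_t$ gives (17) largest eigenvalue $T$. Conversely, suppose that a safe policy has largest eigenvalue at most $T$. Evaluating (17) on the unit vector of coordinate $p_t$ shows that $u_t$ has coefficient one on $p_t$. This exhausts its $\ell_1$ budget, so $u_t=p_t$. This identifies both the design with the unconstrained benchmark and the safe $\mathcal H_\infty$ benchmark.

The $\mathcal H_2$ problem separates by rows, and its solution is $u_t=(c_0+p_t)/2$. Both safe benchmarks thus have the cost of a safe causal policy. A controller that is regret-optimal against either one costs no more than it on any disturbance. It is then optimal for the same criterion, and so has the same inputs.

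On the unit disturbance in coordinate $c_0$, all three designs therefore pay at least $(T-1)/4-o(1)$. The safe inputs $u_t=1$, $u'_t=0$ pay $o(1)$.

Finally, every safe input sequence costs at least $T\sum_{t<T-1}p_t^2-o(1)$, uniformly on $\mathbb D$. The safe causal policy $u_t=c_0$, $u_t'=0$ exceeds this by at most $\sum_tp_t^2+o(1)$. Hence $\operatorname{regret}^\star\le1+o(1)$, and a small $\varepsilon$ gives the result. ∎

On these problems, (13) is within a factor of the optimum that does not depend on $T$.

### 4.2. Tightness

Neither order in Theorem 3 can be improved as a bound on $\gamma^\star/\operatorname{regret}^\star$.

**Proposition 5.** *For every $n$, there is a problem with $n$ states, one input, at most one constraint per stage and $M=5^n$, such that $\operatorname{regret}^\star\le8$ and $\gamma^\star\ge\sqrt n/2$.*

**Proof.** A $1/2$-net of the sphere, with repetitions if needed, provides unit vectors $a_1,\dots,a_M\in\mathbb R^n$ with $\max_i|a_i^\top\xi|\ge|\xi|/2$ for all $\xi$. Let $T=n+M+1$, $\Lambda=T\sqrt n$ and $\varepsilon=1/(3\sqrt n)$.

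Take $A_t=I$, except that $A_{T-2}=(\varepsilon/\Lambda)I$. For $t<n$, let $B_t$ be $\Lambda$ times the $(t+1)$-th coordinate vector, and let $B_t=0$ afterwards. Impose $|a_i^\top x_{n+i-1}|\le\Lambda$ for $1\le i\le M$. The cost is $|x_{T-1}|^2/(2\varepsilon)+\varepsilon\sum_tu_t^2$.

The zero policy is safe. Write $\xi=(u_0,\dots,u_{n-1})$. For $\mathbf w\in\mathbb D$, a safe trajectory has $|a_i^\top\xi|\le2$ for all $i$, so $|\xi|\le4$. Its last state is $\varepsilon\xi+\tilde w$, where $\tilde w$ does not depend on the inputs and $|\tilde w|\le2$. It therefore improves on the zero policy by at most $-\xi^\top\tilde w\le8$.

In (6), take $\xi$ standard Gaussian, $w_{T-2}=-\xi/\sqrt n$, and all other inputs and disturbances zero. Any causal linear policy applies zero input before time $T-1$, and pays at least $|w_{T-2}|^2/(2\varepsilon)$. Thus

$$\gamma(\Phi)\ge\mathbb E\big[-\xi^\top w_{T-2}-\tfrac32\varepsilon|\xi|^2\big]=\sqrt n/2 .$$

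∎

### 4.3. Hardness

The width of a finite set in $\mathbb R^n$ is the least distance between two parallel hyperplanes that enclose it. We use the following result of Brieden (2002); see also Varadarajan et al. (2007). When the dimension is part of the input, approximating the width of a finite rational set within any constant factor is NP-hard.

**Proposition 6.** *When $n$ and $m$ are part of the input, approximating $\operatorname{regret}^\star$ within any constant factor is NP-hard, even for $T=2$ and input constraints only.*

**Proof.** Given a full-dimensional finite set $F\subset\mathbb Q^n$, let

$$K=\{\xi:\ |\xi^\top(a-a')|\le1\ \text{ for all }a,a'\in F\},\qquad r=\max_{\xi\in K}|\xi| .$$

The width of $F$ is $1/r$. Cramer's rule provides a rational $0<\varepsilon\le1/(3r)$ of polynomial bit size.

Take $x_1=\varepsilon u_0+w_0$, the constraint $u_0\in K$, and the cost $|x_1|^2/(2\varepsilon)+\varepsilon(|u_0|^2+|u_1|^2)$. The zero policy has regret

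$$\max_{\xi\in K}\big(|\xi|-\tfrac32\varepsilon|\xi|^2\big)\in[r/2,\,r].$$

No causal linear policy does better, because it applies $u_0=0$ when $x_0=0$. Hence $\operatorname{regret}^\star$ determines the width within a factor of two. ∎

## 5. Conclusion

We have shown that a safe linear controller can be designed against all safe clairvoyant policies at once, under symmetric constraints and with regret evaluated over a box or a ball. For stagewise problems, one semidefinite program approximates the minimal regret of safe linear controllers within a factor $O(\sqrt{n+m})$ for every horizon, whereas the existing linear benchmarks can lose a factor of order $T$. The order $\sqrt n$ is attained by the value of this program. It remains open whether an algorithm that is polynomial in the horizon and exponential in the dimension can achieve an absolute constant, and which guarantees are possible relative to nonlinear causal controllers.

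## References

- N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Inventiones Mathematicae*, 163, 2006.
- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35, 2006.
- A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28, 2002.
- A. Didier, J. Sieber, and M. N. Zeilinger. A system level approach to regret optimal control. *IEEE Control Systems Letters*, 2022. arXiv:2202.13763.
- A. Didier and M. N. Zeilinger. Generalised regret optimal controller synthesis for constrained systems. *IFAC World Congress*, 2023. arXiv:2211.08101.
- G. Goel and B. Hassibi. Regret-optimal control in dynamic environments. arXiv:2010.10473, 2020.
- A. Juditsky, G. Kotsalis, and A. Nemirovski. Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.
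- A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate. Safe control with minimal regret. *Learning for Dynamics and Control*, 2022. arXiv:2203.00358.
- A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate. Follow the clairvoyant: an imitation learning approach to optimal control. *IFAC World Congress*, 2023a. arXiv:2211.07389.
- A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate. On the guarantees of minimizing regret in receding horizon. arXiv:2306.14561, 2023b.
- A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86, 1999.
- M. Poursoltani and E. Delage. Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems. *Operations Research*, 70, 2022.
- O. Sabag, G. Goel, S. Lale, and B. Hassibi. Regret-optimal LQR control. arXiv:2105.01244, 2021.
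- K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. *SIAM Journal on Computing*, 36, 2007.
- Y.-S. Wang, N. Matni, and J. C. Doyle. A system-level approach to controller synthesis. *IEEE Transactions on Automatic Control*, 64, 2019.
- H. Zhou and V. Tzoumas. Safe control of partially-observed linear time-varying systems with minimal worst-case dynamic regret. arXiv:2208.08929, 2022.
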